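# Finite-time accuracy limits of the generalized mean field approximation for parallel Ising dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized mean field approximation of Mahmoudi and Saad treats the effective fields of a kinetic Ising model as Gaussian and propagates their full covariance matrix. Its accuracy is studied here for $N$ spins with infinite-range Gaussian couplings of symmetry $\eta\in[-1,1]$, at any fixed positive temperature and over a fixed number of parallel updates. The initial spins are independent, and each external field may depend on the couplings entering its spin. We prove that the mean squared error of the magnetizations is $O(\eta^6+\eta^2/N+N^{-2})$. We then construct a two-step driving protocol on which the error is $\Omega(\eta^6+N^{-2})$, however the variances of the Gaussian fields are chosen. On this protocol or its mirror image, the same lower bound holds for every update rule that uses only the couplings, the current fields, the exact previous magnetizations and the exact covariances at all earlier times. The bounds match for $|\eta|\le N^{-1/2}$ and for $|\eta|\ge N^{-1/4}$. For small $|\eta|$, discarding the off-diagonal covariances raises the worst-case error to $\Omega(\eta^4+N^{-1})$.

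## I. Introduction

Mean field equations are the usual way to follow the local magnetizations of an infinite-range spin system without simulating it. The disorder-averaged picture of parallel dynamics is classical: each spin feels a Gaussian field together with a delayed reaction to its own past, proportional to the symmetry $\eta$ of the couplings [2,3]. For single instances, dynamical TAP equations were derived in [4]. Mézard and Sakellariou [5] gave equations that neglect covariances between different spins and become exact for large fully asymmetric networks ($\eta=0$).

Mahmoudi and Saad [1] restored these covariances through a matrix recursion, the generalized mean field (GMF) approximation. Huang and Kabashima [6] proposed a closely related scheme. Simulations with $N=100$ in [1] showed a clear gain for symmetric couplings and a small one for asymmetric couplings. The authors suggested that covariances at larger time differences would give further systematic gains. Other schemes keep a memory of earlier magnetizations [6,7]. None of these works proves a finite-size error bound.

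Rigorous results exist for neighbouring problems. The dynamical cavity method has been justified in the thermodynamic limit for first-order algorithms [8]. For Langevin dynamics with independent couplings, the quenched law of a spin converges at rate $N^{-1/2}$ [9]. The closest result is that of Wu et al. [10], who obtain mean squared error $O(N^{-2})$ for covariance propagation in feed-forward networks with polynomial activations and an independent matrix in every layer. A cavity calculation by Clark [11] finds off-diagonal covariance corrections of order $1/N$ in recurrent rate networks. We know of no proof at this precision when the same matrix acts at every step, and of no bound on what covariances can achieve when the couplings are partly symmetric.

Here we prove such bounds for Gaussian couplings, independent initial spins, any fixed positive temperature and any fixed time horizon of at least two steps. The table gives mean squared errors for large $N$, up to constants. They are worst-case values over times, initial magnetizations and fields, where each field may depend on the couplings entering its spin.

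| Method | Error |
|---|---|
| Equations of [5], for small $\lvert\eta\rvert$ | at least $\eta^4+N^{-1}$ (Theorem 3) |
| GMF | at most $\eta^6+\eta^2/N+N^{-2}$ (Theorem 1) |
| Gaussian fields with arbitrary variances | at least $\eta^6+N^{-2}$ (Theorem 2a) |
| Any rule based on the couplings, current fields, exact previous magnetizations and exact covariances of any depth | at least $\eta^6+N^{-2}$ (Theorem 2b) |

Thus GMF gains a factor $N$ on fully asymmetric networks, while on symmetric networks no amount of covariance information makes it exact. Outside the window $N^{-1/2}<|\eta|<N^{-1/4}$, its worst-case error can be improved by at most a constant factor within these classes.

Section II defines the model and the approximation. Section III derives cavity estimates for the exact dynamics, and Sec. IV does the same for the GMF equations. The theorems are proved in Sec. V, and Sec. VI lists what remains open.

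## II. Model

The spins $\sigma_i=\pm1$ are updated simultaneously, and independently given the past, with probabilities
$$
\frac{1+\sigma_i(t)f(h_i(t))}{2},\qquad h_i(t)=\theta_i(t)+\sum_jJ_{ij}\sigma_j(t-1),\qquad f(u)=\tanh\beta u. \tag{1}
$$
We set $J_{ii}=0$. The pairs $(J_{ij},J_{ji})$, $i<j$, are independent centred Gaussian vectors with variances $1/N$ and covariance $\eta/N$. In terms of the asymmetry parameter of [1], $\eta=(1-k^2)/(1+k^2)$.

A *protocol* consists of a deterministic vector $m(0)$, giving the means of the independent initial spins, and real fields $\theta_i(t)$. The field $\theta_i(t)$ may be any measurable function of row $i$ of $J$. Fields fixed in advance are a special case.

We write $\langle\cdot\rangle$ for the average over trajectories and $\mathbb E$ for the average over $J$. The magnetizations are $m(t)=\langle\sigma(t)\rangle$, and the covariances are $C_{ij}(t,s)=\operatorname{Cov}(\sigma_i(t),\sigma_j(s))$, with $C(t)=C(t,t)$. With $Dx$ the standard Gaussian measure, let
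$$
\Phi(a,v)=\int Dx\,f(a+\sqrt v\,x).
$$
This function satisfies $\partial_v\Phi=\frac12\partial_a^2\Phi$, and all its derivatives are bounded on $v\ge0$.

The GMF approximation starts from $\hat m(0)=m(0)$ and $\hat C(0)=C(0)$, and iterates
$$
\hat a(t)=\theta(t)+J\hat m(t-1),\qquad \hat V(t)=J\hat C(t-1)J^{\mathsf T}, \tag{2}
$$
$$
\hat m_i(t)=\Phi(\hat a_i(t),\hat V_{ii}(t)),\qquad \hat G_i(t)=\partial_a\Phi(\hat a_i(t),\hat V_{ii}(t)), \tag{3}
$$
$$
\hat C_{ii}(t)=1-\hat m_i(t)^2,\qquad \hat C_{ij}(t)=\hat G_i(t)\hat V_{ij}(t)\hat G_j(t)\quad(i\ne j). \tag{4}
$$
For $s<t$ we put $\hat C(t,s)=\hat G(t)J\hat C(t-1,s)$, regarding $\hat G$ as a diagonal matrix.

This is our reading of Sec. III of [1]. We use the standard normalization of $J$, include the factor $\beta$ in $\hat G$, and count the diagonal terms in the field variance once. The separate formula given there for two-time autocovariances does not enter the magnetizations and is not used. Setting $\hat C_{ij}=0$ for $i\neq j$ gives the equations of [5]. The error of a prediction $\hat m$ is
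$$
\delta(t)=\frac1N\,\mathbb E\,|m(t)-\hat m(t)|^2. \tag{5}
$$

**Conventions.** We fix $0<\beta<\infty$ and a horizon $T$. Constants $K,\kappa>0$ depend only on $\beta$, $T$ and any subscript. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $|\cdot|_4$ for the $\ell^4$ norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. Three scales will appear:
$$
\varepsilon_1=|\eta|+N^{-1/2},\qquad \varepsilon_2=\eta^2+N^{-1/2},\qquad \varepsilon_3=\varepsilon_1\varepsilon_2. \tag{6}
$$
They satisfy $\varepsilon_2\le\varepsilon_1$, $\varepsilon_1^2\le2\varepsilon_2$ and $\varepsilon_1N^{-1/4}\le2\varepsilon_2$.

The event $\mathcal G=\{\|J\|\le3\}$ fails with exponentially small probability, uniformly in $\eta$. Exact and approximate observables are bounded by polynomials in $N$ and $\|J\|$, so its complement is negligible. From now on $X=O(\alpha)$ means that $\mathbb E[|X|^p1_{\mathcal G}]\le K_p\alpha^p$ for all $p$, uniformly in $N$, $\eta$, the site and the protocol. Such bounds can be multiplied, by Hölder's inequality. Before averaging over one row of $J$, we enlarge $\mathcal G$ to the event that the other rows form a matrix of norm at most 3.

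We use three standard facts [13]. In the first two, $g$ has independent centred Gaussian entries of variance at most $1/N$.

- **(G1)** For Hilbert-valued polynomials in $g$ of bounded degree, the $L^p$ norm is at most $K_p$ times the $L^2$ norm.
- **(G2)** For Hilbert-valued $F$, $\mathbb E|F-\mathbb EF|^p\le K_pN^{-p/2}\,\mathbb E|\nabla_gF|^p$.
- **(G3)** Let $X$ be a continuous process on a cube of bounded dimension, with values in a normed space. If $X(0)=O(\alpha)$ and $X(\mu)-X(\mu')=O(\alpha|\mu-\mu'|)$, then the supremum of its norm is $O(\alpha)$.

## III. Infinite-range model

### A. Fluctuations at fixed couplings

Consider any system (1) with at most $N$ spins, $\|J\|\le3$, arbitrary fields and independent initial spins. Let $\bar x$ be its centred trajectory, a vector indexed by site and time. Let $\nabla_{js}F$ be the change in a function $F$ of the trajectory when $\sigma_j(s)$ alone is flipped.

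**Lemma 1.** *We have $\operatorname{Var}F\le K\sum_{j,s}\langle(\nabla_{js}F)^2\rangle$. If $|\nabla_{js}F|\le w_{js}$, then $\langle|F-\langle F\rangle|^p\rangle\le K_p|w|^p$. If $\langle W^2\rangle\le1$, then*
$$
\begin{gathered}
|\langle W\bar x\rangle|+|\operatorname{Cov}(W,\bar x^{\otimes2})|\le K,\\
|\langle W\bar x^{\otimes2}\rangle|+|\langle W\bar x^{\otimes3}\rangle|\le K\sqrt N,\qquad
|\langle W\bar x^{\otimes4}\rangle|\le KN.
\end{gathered}\tag{7}
$$

*Proof.* Let $\langle\cdot\rangle_s$ be the average conditional on the trajectory up to time $s$. Put $F_s=\langle F\rangle_s$, $F_{-1}=\langle F\rangle$ and $v_s=\langle(F_s-F_{s-1})^2\rangle$. Then $\operatorname{Var}F=\sum_sv_s$, and the Efron–Stein inequality gives $v_s\le\sum_j\langle(\nabla_{js}F_s)^2\rangle$.

Flipping $\sigma_j(s)$ multiplies the conditional law of $\sigma(s+1)$ by $\ell_j=\prod_k(1+A_{kj}\omega_k)$. Here $\omega_k$ is the conditionally standardized spin $\sigma_k(s+1)$, and
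$$
A_{kj}=\frac{f(h_k-2J_{kj}\sigma_j(s))-f(h_k)}{\sqrt{1-f(h_k)^2}},\qquad h_k=h_k(s+1).
$$
This differs from $-2\beta\operatorname{sech}(\beta h_k)J_{kj}\sigma_j(s)$ by at most $KJ_{kj}^2$. The errors have bounded row and column sums, so $\|A\|\le K$. Products of distinct $\omega_k$ are orthonormal. The Schur product bound therefore gives, for every vector $u$,
$$
\Big\langle\Big(\sum_ju_j(\ell_j-1)\Big)^2\Big\rangle_s\le\sum_{n\ge1}\frac{u^{\mathsf T}(A^{\mathsf T}A)^{\circ n}u}{n!}\le e^{\|A\|^2}|u|^2.
$$
Now
$$
\nabla_{js}F_s=\langle\ell_j\nabla_{js}F\rangle_s+\langle(\ell_j-1)(F_{s+1}-F_s)\rangle_s.
$$
Cauchy–Schwarz for the first term and duality for the second give $v_s\le K\sum_j\langle(\nabla_{js}F)^2\rangle+Kv_{s+1}$, with $v_{T+1}=0$. This proves the variance bound. Applying it to $(F-\langle F\rangle)^p$ gives the moment bound by induction on $p$.

The variance bound gives $\operatorname{Var}(u\cdot\bar x)\le K|u|^2$, and then $\operatorname{Var}(\bar x^{\mathsf T}B\bar x)\le K|B|^2$ for any matrix $B$. By duality these are the first line of (7). They also give $|\langle\bar x^{\otimes2}\rangle|\le K\sqrt N$. For the second line, write
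$$
\langle W'\bar x^{\otimes2}\rangle=\operatorname{Cov}(W',\bar x^{\otimes2})+\langle W'\rangle\langle\bar x^{\otimes2}\rangle,
$$
where $W'$ is $W$ times zero, one or two coordinates of $\bar x$, and sum the squares over those coordinates. ∎

### B. Cavity fields

Fix a site $i$ and a time $t$. Let $r=(J_{ij})_{j\ne i}$, $c=(J_{ji})_{j\ne i}$ and
$$
g=r-\eta c.
$$
The entries of $g$ are independent Gaussians of variance $\gamma^2/N$, where $\gamma^2=1-\eta^2$. They are independent of all other rows of $J$. For a matrix $B$, restricted to the sites other than $i$, put
$$
D(B)=g^{\mathsf T}Bg-\frac{\gamma^2}{N}\operatorname{tr}B.
$$
If $B$ depends only on the other rows, then $D(B)$ has $L^p(g)$ norm at most $K_p|B|/N$, by (G1).

Let $x$ be the trajectory of the other spins up to time $t$. Let $\langle\cdot\rangle_*$ and $C^*$ refer to the system with spin $i$ deleted, and put $\bar x=x-\langle x\rangle_*$. For $1\le s\le t$,
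$$
h_i(s)=a_s+z_s+\eta y_s,\qquad z_s=g\cdot\bar x(s-1),\qquad y_s=c\cdot\bar x(s-1),
$$
where $a_s$ does not depend on the spins.

Let $L_\tau$ be the density, relative to the deleted system, of the law of $x$ when spin $i$ is held on the path $\tau=(\tau_0,\dots,\tau_{t-1})$. Then
$$
\begin{gathered}
\langle F\rangle=\sum_\tau\langle L_\tau\,\pi_\tau(z+\eta y)\,F\rangle_*,\\
\pi_\tau(u)=\frac{1+\tau_0m_i(0)}2\prod_{s=1}^{t-1}\frac{1+\tau_sf(a_s+u_s)}2.
\end{gathered}\tag{8}
$$
Replacing $z$ by any fixed vector $Z$ still gives a product of transition probabilities, so
$$
\sum_\tau\langle L_\tau\,\pi_\tau(Z+\eta y)\rangle_*=1. \tag{9}
$$

Call $W$ a *weight* if it depends only on $x$ and the other rows, and $\langle|W|^p\rangle_*\le K_p$ for all $p$. Each time step contributes to $L_\tau$ a product of conditionally independent factors of mean one, the $j$th within $K|c_j|$ of one. Hence $L_\tau$ is a weight. By (8), the true law of $x$ has density at most $\sum_\tau L_\tau$. So (7) gives, on the sites other than $i$,
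$$
|\langle\bar x\rangle|+|C(s,s')-C^*(s,s')|\le K. \tag{10}
$$

Put $Q_{ss'}=\gamma^2\,\bar x(s-1)\cdot\bar x(s'-1)/N$ and $\Sigma=\langle Q\rangle_*$. By Lemma 1, $y_s$ and the entries of $\sqrt N(Q-\Sigma)$ are weights. Let $\mathsf E$ be the average over an auxiliary vector $Z\sim\mathcal N(0,\Sigma)$.

Call a smooth function *regular* if its derivatives of order $n$ at $u$ are bounded by $K_n(1+|u|)^K$. Subject to these bounds it may depend on $J$ in any way. For regular $\Xi(z,y)$ define
$$
\phi(y)=\mathsf E\,\Xi(Z,y),\qquad \phi_s=\mathsf E\,\partial_{z_s}\Xi,\qquad \phi_{ss'}=\mathsf E\,\partial_{z_s}\partial_{z_{s'}}\Xi.
$$
The next lemma is a weighted form of the principle that typical projections of a concentrated vector are Gaussian up to errors of about $1/N$ [12].

**Lemma 2.** *Let $W$ be a weight, let $\Xi(z,y)$ and $\varphi(y)$ be regular, and put $\zeta_{ss'}=z_sz_{s'}-\Sigma_{ss'}$.*

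*(i)* $\displaystyle\langle W\Xi\rangle_*=\langle W\phi\rangle_*+\sum_s\langle W\phi_sz_s\rangle_*+\frac12\sum_{s,s'}\langle W\phi_{ss'}\zeta_{ss'}\rangle_*+O(N^{-1})$.

*(ii) Both $\langle W\varphi z_s\rangle_*$ and $\langle W\varphi\zeta_{ss'}\rangle_*$ are $O(N^{-1/2})$, and $\operatorname{Cov}_*(W\varphi,z_s^2-Q_{ss})=O(N^{-1})$.*

*(iii) In Euclidean norm,*
$$
\langle W\Xi\,\bar x\rangle_*=\langle W\phi\,\bar x\rangle_*+\sum_s\langle W\phi_s\rangle_*\langle z_s\bar x\rangle_*+O(N^{-1/2}).
$$

*Proof.* Suppose first that $\Xi$ and $\varphi$ do not depend on $g$. Expand $F(g)=\langle W\Xi\rangle_*$ in Hermite polynomials of $g$. For fixed $x$, the vector $z$ is Gaussian with covariance $Q$. The component of degree $n$ is therefore
$$
F_n=\frac1{n!}\sum_{s_1,\dots,s_n}\langle W\phi^Q_{s_1\dots s_n}\,{:}z_{s_1}\cdots z_{s_n}{:}\rangle_*.
$$
Here $\phi^Q$ is defined with $Q$ in place of $\Sigma$. Colons denote Wick ordering in $g$, so that ${:}z_sz_{s'}{:}=z_sz_{s'}-Q_{ss'}$.

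For a weight $W'$, the $L^2(g)$ norm of $\langle W'{:}z_{s_1}\cdots z_{s_n}{:}\rangle_*$ is at most $KN^{-n/2}|\langle W'\bar x^{\otimes n}\rangle_*|$. By (7) and (G1), this average is $O(N^{-1/2})$ for $n=1,2$ and $O(N^{-1})$ for $n=3$. With a covariance in place of the average, $n=2$ gives $O(N^{-1})$. Since $\sqrt N(Q-\Sigma)$ is a weight, (ii) follows.

The same bounds show that $F_3=O(N^{-1})$, and that replacing $\phi^Q$ by $\phi$ in $F_1$ and $F_2$ costs $O(N^{-1})$. In $F_0$ we use the heat equation. It gives $\phi^Q=\phi+\frac12\sum\phi_{ss'}(Q-\Sigma)_{ss'}$, up to $N^{-1}$ times a weight. These terms add up to the expression in (i).

The function $F-F_0-\dots-F_3$ and its first three derivatives have mean zero. By (7), $|\nabla_g^4F|\le KN(1+|g|)^K$. Four applications of (G2) bound this remainder by $O(N^{-2}\cdot N)$, which proves (i).

For (iii), apply (i) with each weight $W\bar x_{js}$. The errors form a vector of norm $O(N^{-1/2})$. Next, $\operatorname{Cov}_*(W',z_s\bar x)$ is a block of $\operatorname{Cov}_*(W',\bar x^{\otimes2})$ applied to $g$, so it is $O(N^{-1/2})$. Finally, $\langle W'\zeta_{ss'}\bar x\rangle_*=O(N^{-1/2})$. To see this, split $\zeta_{ss'}={:}z_sz_{s'}{:}+(Q-\Sigma)_{ss'}$ and use the third-order and first-order bounds in (7).

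To allow dependence on $g$, write
$$
\Xi(u)=(1+|u|^2)^M\int\tilde\Xi(k)\,e^{\mathrm ik\cdot u}\,dk
$$
with $M$ a large constant. Regularity gives the deterministic bound $|\tilde\Xi(k)|\le K_n(1+|k|)^{-n}$ for every $n$. Each error above is linear in $\Xi$, and its bound for $(1+|u|^2)^Me^{\mathrm ik\cdot u}$ grows polynomially in $k$. Minkowski's integral inequality completes the proof, and the same argument applies to $\varphi$. ∎

### C. The effective field

Let $V_i(t)=\operatorname{Var}h_i(t)$ and $G_i(t)=\partial_a\Phi(\langle h_i(t)\rangle,V_i(t))$.

**Lemma 3.** *For $1\le t\le T$ and every site $i$:*

*(a) $C_{ii}(t,s)=O(\varepsilon_1)$ for $s<t$.*

*(b) $m_i(t)=\Phi(\langle h_i(t)\rangle,V_i(t))+O(\varepsilon_3)$.*

*(c) For $s\le t$, row $i$ of $C(t,s)-G(t)JC(t-1,s)$ has norm $O(\varepsilon_2)$, the diagonal entry being omitted when $s=t$.*

*(d) $D(C(t-1))=D(C^*(t-1))+O(\varepsilon_3)$.*

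*Proof.* We use induction on $t$. Put $v=\Sigma_{tt}$, $\Gamma=(\Sigma_{st})_{s<t}$ and $w=z_t+\eta y_t$. Part (a) at earlier times and (10) give $\Gamma=O(\varepsilon_1)$.

Say that a regular function $\chi$ has *order* $n$ if $\mathsf E\chi^{(j)}(Z_t)=0$ for all $j<n$. For such a function take $\Xi=\pi_\tau(z+\eta y)\chi(w)$. In the definition of $\phi$, multiply both $\Gamma$ and $\eta y_t$ by $\lambda\in[0,1]$. The covariance stays positive semidefinite. By Gaussian interpolation, each derivative in $\lambda$ applies $\Gamma\cdot\nabla+\eta y_t$ to $\pi_\tau$ and differentiates $\chi$ once. At $\lambda=0$ the average factorizes, so the first $n$ Taylor coefficients vanish.

Hence $\phi$ is $(|\Gamma|+|\eta|)^n$ times a regular function of $y$. The same holds for $\phi_s$ and $\phi_{ss'}$, with the exponent lowered by one for each index equal to $t$, but not below zero. The argument also applies with $z_t$ in place of $w$. Equation (8) and Lemma 2(i),(ii) now give, for $\chi$ of order $n\in\{1,2,3\}$ and $s<t$,
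$$
\langle\chi(w)\rangle=O(\varepsilon_n),\qquad\langle\sigma_i(s)\chi(w)\rangle=O(\varepsilon_n). \tag{11}
$$

Let $\psi(w)=f(a_t+w)$ and $\psi_j=\mathsf E\psi^{(j)}(Z_t)$.

*(a)* Apply (11) to $\psi-\psi_0$, which has order 1.

*(b)* By (11), $d=\langle w\rangle=O(\varepsilon_1)$ and $d'=\langle w^2\rangle-v=O(\varepsilon_2)$. The function $\psi-\psi_0-\psi_1w-\frac12\psi_2(w^2-v)$ has order 3, so
$$
m_i(t)=\psi_0+\psi_1d+\tfrac12\psi_2d'+O(\varepsilon_3).
$$
Taylor expansion of $\Phi(\langle h_i\rangle,V_i)=\Phi(a_t+d,\,v+d'-d^2)$ gives the same expression. The same argument with $f'$ in place of $f$ gives $\langle f'(h_i(t))\rangle=G_i(t)+O(\varepsilon_3)$.

*(c)* The entries in question are $\operatorname{Cov}(\chi(w),\sigma_k(s))$ with $\chi=\psi-\psi_0-G_i(t)w$. This is a function of order 2 plus $(\psi_1-G_i)w$, and $\psi_1-G_i=O(\varepsilon_1)$. So (11) handles $k=i$ and shows that $\langle\chi(w)\rangle=O(\varepsilon_2)$.

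For $k\neq i$ use (8) and Lemma 2(iii). The functions $\phi$ and $\phi_s$, $s<t$, are $O(\varepsilon_1^2)$ times regular functions. By (7), and since $|\langle z_s\bar x\rangle_*|\le K$, they contribute $O(\varepsilon_1^2)$. The remaining coefficient is
$$
\sum_\tau\langle L_\tau\phi_t\rangle_*=\langle\chi'(w)\rangle+O(N^{-1/2})=O(\varepsilon_2),
$$
by Lemma 2(i),(ii) and the last sentence of (b). Thus $|\langle\chi(w)\bar x\rangle|=O(\varepsilon_2)$, and (10) turns this into the bound on the covariance.

*(d)* By (10),
$$
D(C(t-1))=\langle z_t^2-Q_{tt}\rangle-\langle z_t\rangle^2+O(N^{-1}),
$$
whereas $D(C^*(t-1))=\langle z_t^2-Q_{tt}\rangle_*$.

Apply Lemma 2(i) to $\pi_\tau z_t$ and to $\pi_\tau(z_t^2-v)$. In both cases the leading terms sum to zero over $\tau$, by (9). The first case gives $\langle z_t\rangle=O(N^{-1/2})$. In the second, every coefficient carries a factor $O(\varepsilon_1)$ except $\phi_{tt}=2\bar\pi_\tau$, where $\bar\pi_\tau=\mathsf E\pi_\tau(Z+\eta y)$. Hence
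$$
\langle z_t^2-v\rangle=\sum_\tau\langle L_\tau\bar\pi_\tau(z_t^2-v)\rangle_*+O(\varepsilon_1N^{-1/2}).
$$
Lemma 2 with the weight $\sqrt NL_\tau(Q_{tt}-v)$ gives the same formula with $Q_{tt}$ in place of $z_t^2$. Subtract the two formulas. The covariance bound in Lemma 2(ii) and the identity $\sum_\tau\langle L_\tau\bar\pi_\tau\rangle_*=1$ then give (d). ∎

## IV. Cavity form of the generalized mean field equations

Lemma 3 shows that the exact observables nearly solve (2)–(4). A direct stability estimate would turn the residual in (c) into an error $\varepsilon_2$ in the field variances. To reach $\varepsilon_3$, we need the counterpart of (d) for the approximate covariances.

**Lemma 4.** *Suppose that $|C(s,s')-\hat C(s,s')|=O(\sqrt N\varepsilon_2)$ for all $s,s'\le n$, where $n<T$. Then for each $i$ there is a matrix $\hat C^*$, depending only on the other rows, such that on the sites other than $i$*
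$$
|\hat C(n)-\hat C^*|=O(1),\qquad D(\hat C(n))=D(\hat C^*)+O(\varepsilon_3).
$$

*Proof.* **A linear process.** Put $\Lambda_j=1-\hat m_j^2-\hat G_j^2\hat V_{jj}$, with $\Lambda_j(0)=1-m_j(0)^2$. The numbers $\hat m_j$ and $\hat G_j\hat V_{jj}^{1/2}$ are the first two Hermite coefficients of a function bounded by one, so $0\le\Lambda_j\le1$. Therefore $\hat C$ is the covariance of
$$
Y(s)=\hat G(s)JY(s-1)+\Lambda(s)^{1/2}\xi(s),\qquad Y(0)=\Lambda(0)^{1/2}\xi(0), \tag{12}
$$
where the $\xi_j(s)$ are independent standard Gaussians.

Let $q$ be the list of all $\hat m_j(s)$, $\hat G_j(s)$ and $\Lambda_j(s)$ with $j\ne i$ and $s\le n$. Let $J_0$ be $J$ without row and column $i$. A *word* $B(q)$ is a sum of boundedly many products, each of boundedly many factors $J_0$, $J_0^{\mathsf T}$, $\hat G(s)$ or $\Lambda(s)$. Words satisfy $\|B(q)\|\le K$ and $|B(q)-B(q')|\le K|q-q'|$.

Let $Y^0$ solve (12) with $J_0$ in place of $J$, with the same $q$ and the same noise. Its covariances $C^0(s,u)$ are words. On the sites other than $i$,
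$$
Y(s)=Y^0(s)+\sum_{u<s}R(s,u)c\;Y_i(u) \tag{13}
$$
for certain words $R(s,u)$. This has three consequences.

- $Y_i(s)$ is a combination, with bounded coefficients, of the noises $\xi_i$ and of $r\cdot Y^0(u)$ with $u<s$.
- $\hat C(s,u)-C^0(s,u)$ has bounded rank and bounded norm.
- For $j\ne i$ and certain words $B_u$,

$$
\hat V_{jj}(s)=\operatorname{Var}\Big[(J_0Y^0(s-1))_j+\sum_{u<s}(B_uc)_jY_i(u)\Big]. \tag{14}
$$

**An auxiliary run.** For $\mu\in[-1,1]^{n+1}$, run (2)–(4) with row $i$ set to zero and with $\hat m_i(s)=\mu_s$ imposed. The resulting list $q^\mu$ depends only on $\mu$ and the other rows. In this run the $Y_i(s)$ are independent of each other and of $Y^0$, with variances $1-\mu_s^2$. Induction on $s$ in (2) and (14) gives $|q^\mu-q^{\mu'}|\le K|\mu-\mu'|$.

For words $B,B'$ evaluated at $q^\mu$, Gaussian moment bounds and (G3) give, uniformly in $\mu$,
$$
\begin{gathered}
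|g\cdot Bc|+|B'c\circ Bg|+|D(B)|=O(N^{-1/2}),\qquad |Bg|_4=O(N^{-1/4}),\\
D\big(B(q^\mu)-B(q^0)\big)=O(N^{-1}).
\end{gathered}\tag{15}
$$
We may therefore choose $\mu_s=\hat m_i(s)$, although this choice depends on $g$.

**The two runs are close.** Let $e_s$ be the distance between $q$ and $q^\mu$ up to time $s$, so that $e_0=0$. Suppose that $e_{s-1}=O(\varepsilon_1)$, and consider words evaluated at $q$ that involve only times before $s$. For these, the first three quantities in (15) are $O(\varepsilon_1)$. Since $r=g+\eta c$, so are $r\cdot Bc$ and $|B'c\circ Br|$.

For $u\ne u'$, Lemma 3(a), the hypothesis and the bounded rank property give $\operatorname{tr}C^0(u,u')/N=O(\varepsilon_1)$. Hence $g^{\mathsf T}C^0(u,u')r$ and $r^{\mathsf T}C^0(u,u')r$ are $O(\varepsilon_1)$. It follows that, for $u'\le u<s$,
$$
\operatorname{Cov}(g\cdot Y^0(u),Y_i(u'))=O(\varepsilon_1),\qquad \operatorname{Cov}(r\cdot Y^0(u),Y_i(u'))=O(\varepsilon_1). \tag{16}
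$$
By (12) and (13), $\operatorname{Cov}(Y_i(u),Y_i(u'))=O(\varepsilon_1)$ for $u'<u<s$.

Now expand (14) as a vector in $j$. The cross terms between $Y^0$ and $Y_i$ are bounded combinations of vectors $B'c\circ Br$, so they have norm $O(\varepsilon_1)$. The terms with $u\ne u'$ also have norm $O(\varepsilon_1)$. The remaining terms differ from those of the auxiliary run by at most $Ke_{s-1}$, because $\operatorname{Var}Y_i(u)=1-\mu_u^2$ in both runs. The vectors $(\hat a_j(s))_{j\neq i}$ also differ by at most $Ke_{s-1}$. Thus $e_s=O(\varepsilon_1)$. By induction $e_n=O(\varepsilon_1)$, and (16) holds for all $u'\le u\le n$.

**Quadratic forms.** The difference $B(q)-B(q^\mu)$ is a bounded sum of terms $B_1(q)\,S\,B_2(q^\mu)$, with $S$ diagonal and $|S|\le e_n$. By (15),
$$
|(B(q)-B(q^\mu))g|=O(\varepsilon_1N^{-1/4}).
$$
Transposes of words are words, so $|B(q)g|_4=O(N^{-1/4})$ and $g\cdot B(q)c=O(\varepsilon_2)$. Hölder's inequality gives
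$$
|g^{\mathsf T}B_1SB_2g|\le|B_1^{\mathsf T}g|_4\,|S|\,|B_2g|_4=O(\varepsilon_1N^{-1/2}),
$$
and $\operatorname{tr}(B_1SB_2)/N$ obeys the same bound. With the last estimate in (15), we obtain $D(B(q))=D(B(q^0))+O(\varepsilon_3)$.

Finally, (13) writes $g\cdot Y(n)$ as $g\cdot Y^0(n)$ plus a combination of the $Y_i(u)$ with coefficients $O(\varepsilon_2)$. By (16), their variances differ by $O(\varepsilon_1\varepsilon_2)$. The traces of $\hat C(n)$ and $C^0(n,n)$ differ by at most $K$. The lemma follows on taking for $\hat C^*$ the word $C^0(n,n)$ evaluated at $q^0$. ∎

## V. Results

### A. Error of the generalized mean field approximation

**Theorem 1.** *For every $0<\beta<\infty$ and $T$ there is a constant $K$ such that, for all $N$, all $\eta\in[-1,1]$, all protocols and all $s,t\le T$, the GMF approximation satisfies*
$$
\delta(t)\le K\Big(\eta^6+\frac{\eta^2}N+\frac1{N^2}\Big),\qquad
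\frac1{N^2}\,\mathbb E|C(t,s)-\hat C(t,s)|^2\le K\Big(\frac{\eta^4}N+\frac1{N^2}\Big).
$$

*Proof.* We show by induction on time that
$$
|m-\hat m|=O(\sqrt N\varepsilon_3),\qquad|C-\hat C|=O(\sqrt N\varepsilon_2). \tag{17}
$$
Both errors vanish at time zero. Assume (17) up to time $t-1$, and put $\Delta=C(t-1)-\hat C(t-1)$. Then
$$
V_i(t)-\hat V_{ii}(t)=r^{\mathsf T}\Delta r=g^{\mathsf T}\Delta g+2\eta(J\Delta J)_{ii}-\eta^2(J^{\mathsf T}\Delta J)_{ii}.
$$
As a vector in $i$, the last two terms have norm at most $K|\eta||\Delta|=O(\sqrt N\varepsilon_3)$.

For the first term, Lemmas 3(d) and 4 give $D(\Delta)=D(C^*(t-1)-\hat C^*)+O(\varepsilon_3)$. The matrix $C^*(t-1)-\hat C^*$ is independent of $g$. By (10) and Lemma 4, its Euclidean norm is at most $|\Delta|+O(1)$. Hence
$$
D(\Delta)=O(\varepsilon_2N^{-1/2})+O(\varepsilon_3)=O(\varepsilon_3).
$$
Since $\Delta_{jj}=\hat m_j^2-m_j^2$, the trace term in $D(\Delta)$ is at most $2N^{-1/2}|m-\hat m|=O(\varepsilon_3)$. So $g^{\mathsf T}\Delta g=O(\varepsilon_3)$.

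The vector of variance errors is therefore $O(\sqrt N\varepsilon_3)$, and so is $\langle h(t)\rangle-\hat a(t)$. Lemma 3(b) and the smoothness of $\Phi$ give
$$
|m(t)-\hat m(t)|+|G(t)-\hat G(t)|=O(\sqrt N\varepsilon_3).
$$
For $s<t$, Lemma 3(c) now gives (17) for $C(t,s)$. Using it with $s=t$, and then with $s=t-1$ after transposition, shows that the off-diagonal part of
$$
C(t)-G(t)JC(t-1)J^{\mathsf T}G(t)
$$
has norm $O(\sqrt N\varepsilon_2)$. Comparison with (4) gives (17) for $C(t)$, whose diagonal is controlled by the magnetizations. ∎

### B. Lower bound

The example starts from biased spins and cancels every magnetization at the next step. The bias survives in the skewness of the effective fields, which no covariance records.

For $|m_0|<1$, define the protocol $\mathcal P(m_0)$ as follows.

1. All initial magnetizations equal $m_0$.
2. The field $\theta_j(1)$ is the unique value for which $m_j(1)=0$. It exists by monotonicity and depends only on row $j$.
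3. The fields $\theta(2)$ vanish.

From now on $x=(\sigma_j(1))_{j\ne i}$ and $y=c\cdot x$. Both are centred, and their joint law does not depend on $g$.

**Lemma 5.** *Under $\mathbb E\langle\cdot\rangle$, as $N\to\infty$ along any sequence of values of $\eta$, the variable $y$ converges in law and in all moments to*
$$
y_\infty=\bar G\,(\sigma-m_0)+Z,\qquad\bar G=\partial_a\Phi(0,1-m_0^2)>0.
$$
*Here $\sigma=\pm1$ has mean $m_0$, and $Z$ is an independent standard Gaussian.*

*Proof.* Lemma 1 bounds all moments of $y$, so convergence in law suffices. Write
$$
h_j(1)=H_j+c_j(\sigma_i(0)-m_0)+\langle h_j(1)\rangle,\qquad H_j=\sum_{k\ne i}J_{jk}(\sigma_k(0)-m_0).
$$
The law of a single row does not depend on $\eta$. Lemma 3(b) at $\eta=0$ therefore gives $\Phi(\langle h_j(1)\rangle,V_j(1))=O(N^{-1})$ for every $\eta$. Hence $\min(1,|\langle h_j(1)\rangle|)=O(N^{-1})$.

Draw a spin $x^0_j$ in the field $H_j$, using the same uniform random number as for $x_j$. The pair $(x^0,\sigma_i(0))$ is independent of $c$. So $c\cdot x^0$ is Gaussian with variance $1-1/N$, and independent of $\sigma_i(0)$.

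Given $J$ and $\sigma(0)$, the variable $c\cdot(x-x^0)$ has variance $O(N^{-1/2})$ and mean
$$
(\sigma_i(0)-m_0)\sum_jc_j^2f'(H_j)+O(N^{-1/2}).
$$
Given $\sigma(0)$, the $H_j$ are centred Gaussians independent of $c$. Their variances tend to $1-m_0^2$ in probability, and their covariances are at most $4/N$ in absolute value. By Chebyshev's inequality the sum tends to $\bar G$. ∎

**Theorem 2.** *For every $0<\beta<\infty$ there are $\kappa>0$ and $N_0$ such that the following hold for all $N\ge N_0$ and $\eta\in[-1,1]$.*

*(a) Consider any scheme of the form*
$$
\hat m_i(t)=\Phi\big(\theta_i(t)+(J\hat m(t-1))_i,\;v_i(t)\big).
$$
*The variances $v_i(t)\ge0$ may be chosen with full knowledge of $J$ and of the protocol. On $\mathcal P(\frac12)$,*
$$
\delta(1)+\delta(2)\ge\kappa(\eta^6+N^{-2}).
$$

*(b) Let $\hat m(2)$ be any measurable function of $J$, $\theta(2)$, the exact $m(1)$, and the exact covariances and even-order spin moments at all earlier times. On at least one of $\mathcal P(\pm\frac12)$,*
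$$
\delta(2)\ge\kappa(\eta^6+N^{-2}).
$$

*Proof.* Both parts follow from the estimate
$$
\mathbb E\,m_i(2)^2\ge\kappa(\eta^6+N^{-2})\qquad\text{on }\mathcal P(\tfrac12). \tag{18}
$$
In (a), $m(1)=0$ and $|\Phi(a,v)|\le\beta|a|$, so
$$
|m(2)|\le|m(2)-\hat m(2)|+\beta\|J\|\,|m(1)-\hat m(1)|.
$$
In (b), reversing all spins maps one protocol to the other. The two supply identical data to the rule, but their values of $m(2)$ are opposite. The average of the two squared errors is therefore at least $|m(2)|^2$.

To prove (18), expand $m_i(2)=\langle f(g\cdot x+\eta y)\rangle$ in Hermite polynomials of $g$. Since $|x|^2=N-1$, the coefficients involve the single function $F=\Phi(\,\cdot\,,\gamma^2(1-1/N))$. Keeping degrees 0 and 3 gives
$$
\mathbb E\,m_i(2)^2\ge\big(\mathbb E\langle F(\eta y)\rangle\big)^2+\frac{\gamma^6}{6N^3}\,\mathbb E\,\big|\langle F'''(\eta y)\,x^{\otimes3}\rangle\big|^2. \tag{19}
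$$
We need two signs. Let $p_v$ be the centred Gaussian density of variance $v>0$. Since $f''$ is odd and negative on $(0,\infty)$,
$$
\begin{gathered}
\partial_a^2\Phi(a,v)=\int_0^\infty f''(u)\,[p_v(u-a)-p_v(u+a)]\,du<0\quad(a>0),\\
\partial_a^3\Phi(0,v)=\frac1v\int uf''(u)p_v(u)\,du<0.
\end{gathered}\tag{20}
$$

*Degree 0.* As $F$ is odd and $\langle y\rangle=0$, Taylor's formula gives
$$
\mathbb E\langle F(\eta y)\rangle=\eta^3\,\mathbb E\Big\langle y^3\int_0^1\frac{(1-\lambda)^2}2F'''(\lambda\eta y)\,d\lambda\Big\rangle.
$$
By Lemma 5, the coefficient of $\eta^3$ converges, uniformly on $[-1,1]$, to the continuous extension of $M(\eta)/\eta^3$, where
$$
M(\eta)=\tfrac34\,\Phi\big(\tfrac12\eta\bar G,1\big)-\tfrac14\,\Phi\big(\tfrac32\eta\bar G,1\big). \tag{21}
$$
The strict concavity in (20) makes $M(\eta)/\eta^3$ positive for $\eta\ne0$. Its value at zero is $-\frac18\bar G^3\partial_a^3\Phi(0,1)>0$. By compactness, the first term of (19) is at least $\kappa\eta^6$ for large $N$.

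*Degree 3.* Let $U=\sum_k(J_{\cdot k})^{\otimes3}$, where $J_{\cdot k}$ is column $k$ of $J$. Then
$$
|U|^2=\sum_{k,l}(J^{\mathsf T}J)_{kl}^3\le N\|J\|^6.
$$
Since $\sigma-\frac12$ has third moment $-\frac34$, Lemma 5 gives
$$
\mathbb E\big[U\cdot\langle\sigma(1)^{\otimes3}\rangle\big]=N\,\mathbb E\langle y^3\rangle=-N\big(\tfrac34\bar G^3+o(1)\big).
$$
By Cauchy–Schwarz, $\mathbb E|\langle\sigma(1)^{\otimes3}\rangle|^2\ge\kappa N$. The sites are exchangeable, so deleting site $i$ removes at most a fraction $3/N$ of this expectation. By (7),
$$
\big|\langle(F'''(\eta y)-F'''(0))\,x^{\otimes3}\rangle\big|=O(|\eta|\sqrt N).
$$
By (20), $F'''(0)$ stays away from zero for $|\eta|\le\frac12$. So there is a constant $\eta_0>0$ such that the second term of (19) is at least $\kappa N^{-2}$ for $|\eta|\le\eta_0$. For $|\eta|>\eta_0$ and large $N$, the first term alone gives (18). ∎

For fixed $\eta$, the proof shows that the larger of the two errors in (b) has lower limit at least $M(\eta)^2$ as $N\to\infty$. For symmetric couplings, $M(1)$ tends to about $0.058$ as $\beta\to\infty$. The two-component field distribution behind (21) is the known reaction effect [2], and (21) agrees with Eq. (19) of [6] evaluated on this protocol.

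### C. Comparison with the diagonal approximation

**Theorem 3.** *For every $0<\beta<\infty$ there are $\kappa,\eta_0>0$ and $N_0$ with the following property. If $|\eta|\le\eta_0$, $N\ge N_0$, $m(0)=0$, $\theta(1)=0$ and $\theta_i(2)=1$ for all $i$, then the equations of [5] have*
$$
\delta(2)\ge\kappa(\eta^4+N^{-1}).
$$

*Proof.* Up to time 1 this protocol is $\mathcal P(0)$. The prediction at time 2 is $\Phi(1,|r|^2)$, whereas Lemma 3(b) gives
$$
m_i(2)=\Phi(1,|r|^2+r^{\mathsf T}Br)+O(\varepsilon_3).
$$
Here $B$ is $C(1)-I$ restricted to the sites other than $i$. It has zero diagonal and does not depend on $g$. With respect to $g$, the variable $r^{\mathsf T}Br$ has mean $\eta^2c^{\mathsf T}Bc$ and variance at least $2\gamma^4|B|^2/N^2$.

By Lemma 5, $\mathbb E\,c^{\mathsf T}Bc=\mathbb E\langle y^2\rangle-\mathbb E|c|^2\to\bar G^2$. Testing $C(1)-I$ against $JJ^{\mathsf T}=\sum_k(J_{\cdot k})^{\otimes2}$, as in the preceding proof, gives $\mathbb E|B|^2\ge\kappa N$. Hence $\mathbb E(r^{\mathsf T}Br)^2\ge\kappa\varepsilon_2^2$ for $|\eta|\le\frac12$.

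By (20) and $f''(1)<0$, the derivative $\partial_v\Phi(1,v)$ is negative and bounded away from zero on bounded intervals of $v\geq0$. The root mean squared error is therefore at least $\kappa\varepsilon_2-K\varepsilon_1\varepsilon_2$. This proves the claim once $\varepsilon_1$ is small. ∎

## VI. Conclusion

We have bounded the finite-time error of the generalized mean field approximation from both sides, for Gaussian couplings and independent initial spins. On fully asymmetric networks its worst-case mean squared error is of order $N^{-2}$, against at least order $N^{-1}$ without off-diagonal covariances. The small gain seen for these networks at $N=100$ therefore does not reflect the large-$N$ scaling.

For fixed $\eta\ne0$ and large $N$, the worst-case error is of order $\eta^6$. The equal-time recursion already attains this order, and neither deeper covariances nor better variances can lower it. A more accurate method must use past information that changes sign under spin reversal, such as $m(t-2)$. The memory terms of [6,7] do so, and Theorem 2 does not apply to them.

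Our bounds differ by the term $\eta^2/N$ when $N^{-1/2}<|\eta|<N^{-1/4}$, and we have not closed this gap. The constants depend on $\beta$ and $T$, and the lower bounds use the first two time steps, so nothing is claimed about stationary states. It also remains open whether a memory-corrected recursion of comparable cost can reach error $N^{-2}$ on symmetric networks.
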